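# Characterizing Hyper Markov Stick-Breaking Priors for Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior on a graphical model is hyper Markov if the random distribution and its random marginals both obey the conditional independences of the graph. Heinz (2008) gave a sufficient condition, the refinement condition, for a Dirichlet process to be hyper Markov on a decomposable graph, and left its necessity open. We give necessary and sufficient conditions on every finite graph. A Dirichlet process is hyper Markov exactly when its base measure is Markov and two independent draws from that measure disagree on a connected set of vertices. In particular, refinement is not necessary. We also find the exact condition for every Gibbs-type prior of nonnegative index, including the Pitman–Yor process, and the base measures that work for all weights. Finally, under a density assumption that covers all infinite Beta stick-breaking priors, we show that the weights obeying the same criterion as the Dirichlet process are exactly the points of a Poisson process conditioned on their sum.

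## 1. Introduction

An undirected graph encodes conditional independences among the coordinates of a random vector. A Bayesian who believes in the graph wants a prior that charges only distributions with those independences. Dawid and Lauritzen (1993) asked in addition that the random marginals inherit them, and called such a prior hyper Markov. Their examples are parametric. The natural non-parametric candidates are the Dirichlet process (Ferguson, 1973) and its relatives, which place random weights on independent atoms drawn from a base measure (Sethuraman, 1994).

Heinz (2008, Theorem 16) proved that a Dirichlet process is hyper Markov on a graph with two cliques if the base measure is Markov and satisfies a *refinement condition*: two draws that agree on the separator must agree on a designated clique. He extended this clique by clique to decomposable graphs and observed that the proof does not involve the law of the weights. He left open whether refinement on one of the two sides is necessary. The subject is developed further in Heinz (2010). The other closely related work is Asci, Nappo and Piccioni (2006). They study the hyper Markov combination of two Dirichlet processes on a three-vertex path, which is in general not itself a Dirichlet process. We have not compared these last two works with ours in full, and we claim no priority for the two-clique Dirichlet case taken alone.

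In this paper we determine when these priors are hyper Markov, on arbitrary graphs and state spaces. Every nontrivial prior needs a base measure that is Markov and has *connected disagreement*. For the Dirichlet process this is also sufficient (Theorem 13), which answers Heinz's question in the negative. A symmetric form of refinement is necessary and sufficient when the conclusion is required for all weights at once (Theorem 14). The Pitman–Yor process lies strictly between these extremes, as does a Dirichlet process with a random precision. Their exact criterion depends on whether certain separators take finitely or infinitely many values (Theorem 15). Theorem 16 identifies the weights that behave as the Dirichlet weights do.

The link between graphs and weights is a conditional independence under random thinning. Unconditional independence under thinning characterizes Poisson processes (Fichtner, 1975). Markov properties of the Dirichlet process and of Lévy bridges are well known (Balan, 2004; Hoyle, Hughston and Macrina, 2011), and Theorem 16 contains a converse. Conforti, Kosenkova and Roelly (2019) characterize finite conditioned Poisson processes in a different way, by breaking a point in two.

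Section 2 introduces the conditions on the base measure, and Section 3 those on the weights. Section 4 proves the characterizations, and Section 5 applies them. Three analytic lemmas are proved in Appendix A.

## 2. Notation and Setting

Let $\mathcal G$ be a finite undirected graph with vertex set $V$. It need not be connected or decomposable. Each vertex $v$ has a standard Borel state space $\mathcal X_v$, and $\mathcal X_A=\prod_{v\in A}\mathcal X_v$. The space $\mathcal X_\emptyset$ is a single point. Subscripts on points and measures denote coordinates and marginals, and $AS$ abbreviates $A\cup S$. A *separation* is a partition $(A,S,B)$ of $V$ with no edge between $A$ and $B$.

**Definition 1** HYPER MARKOV. *A distribution on $\mathcal X_V$ is Markov if $X_A\perp\!\!\!\perp X_B\mid X_S$ for every separation. The law of a random distribution $\theta$ is hyper Markov if $\theta$ is almost surely Markov and, for every separation,*

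$$\theta_{AS}\perp\!\!\!\perp\theta_{BS}\mid\theta_S. \tag{1}$$

This agrees with Definition 15 of Heinz (2008), since any separated pair of sets can be enlarged to a separation.

### 2.1. Conditions on the Base Measure

Let $H$ be a distribution on $\mathcal X_V$. An *atom* of $H_S$ is a point $c$ with $H_S(\{c\})>0$. For such a point, write $H^c=H(\cdot\mid X_S=c)$. A connected component $K$ of $\mathcal G_{V\setminus S}$ is *active at $c$* if $X_K$ is not almost surely constant under $H^c$. We often use the following consequence of Fubini's theorem: if two independent draws from $H$ agree on $S$, then almost surely their common value is an atom of $H_S$.

**Definition 2** ADMISSIBLE BASE MEASURE. *Let $Z,Z'$ be independent with law $H$. We say that $H$ has connected disagreement if $\{v:Z_v\ne Z'_v\}$ is almost surely empty or connected in $\mathcal G$. We call $H$ admissible if it is Markov and has connected disagreement.*

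**Lemma 3** *$H$ has connected disagreement if and only if, for every $S$ and every atom $c$ of $H_S$, at most one component of $\mathcal G_{V\setminus S}$ is active at $c$.*

PROOF: Suppose the disagreement set equals a disconnected set $D$ with positive probability, and put $S=V\setminus D$. Then for some atom $c$, with positive probability $Z_S=Z'_S=c$ while $Z,Z'$ differ throughout $D$. Every component of $\mathcal G_D$ is active at $c$.

Conversely, let $K\ne K'$ be active at $c$. Choose indicator functions $\xi$ of $X_K$ and $\eta$ of $X_{K'}$, neither of them constant under $H^c$. The support of $(\xi,\eta)$ lies in no single row or column of $\{0,1\}^2$. It therefore contains two points that differ in both coordinates. So with positive probability the disagreement set avoids $S$ and meets both $K$ and $K'$. □

**Definition 4** SWITCHING SET. *Let $H$ be admissible. A set $S$ is switching if $H_S$ has two atoms at which different components of $\mathcal G_{V\setminus S}$ are active.*

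Heinz's refinement condition says that one designated side of the separator is never active. A Markov measure satisfying it is admissible and has no switching set.

**Example 1** *Let $\mathcal G$ be the path $1-2-3$, and let $0<p<1$. Define $H^{[p]}$ as follows. With probability $p$, $X_2=0$, $X_3=0$ and $X_1$ is uniform on $(0,1)$. Otherwise, $X_2=1$, $X_1=0$ and $X_3$ is uniform on $(0,1)$. This measure is admissible and $\{2\}$ is switching. Refinement fails on both sides.*

## 3. Stick-Breaking Priors

A *weight sequence* is a random sequence $W=(w_i)_{i\ge1}$ of nonnegative numbers with sum one. It is *nontrivial* if, with positive probability, at least two weights are positive.

**Definition 5** STICK-BREAKING PRIOR. *Let $Z_1,Z_2,\ldots$ be iid from $H$ and independent of $W$. We write $\mathcal L(W,H)$ for the law of $\theta=\sum_i w_i\delta_{Z_i}$.*

No assumption is made about how the stick is broken, and the order of the weights is immaterial.

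### 3.1. Coloring the Weights

Independently color each index red with probability $p\in(0,1)$ and blue with probability $q=1-p$. Let $W^r$ and $W^b$ be the ranked red and blue weights, and let $M$ be the total red mass.

**Definition 6** SPLITTING. *$W$ splits at $p$ if $W^r\perp\!\!\!\perp W^b\mid M$.*

Write $|x|=x_1+\cdots+x_k$ and $\Delta_k=\{x\in(0,1)^k:|x|<1\}$. Let $\mu_k$ be the mean measure of the tuples $(w_{i_1},\ldots,w_{i_k})$ of positive weights with distinct indices. Let $\Lambda_k(dx,dr)$ be the mean measure obtained by recording with each tuple the red mass $r$ of all the *other* weights. Thus $\Lambda_0$ is the law of $M$.

**Definition 7** PRODUCT FORM AND REGULARITY. *$W$ has product form if there are measurable functions $\rho,g:(0,1)\to(0,\infty)$ such that, for all $k\geq1$,*

$$\mu_k(dx)=\rho(x_1)\cdots\rho(x_k)\,g(1-|x|)\,1_{\Delta_k}(x)\,dx. \tag{2}$$

*$W$ is regular at $p$ if, for all $k\ge0$, $\Lambda_k$ is equivalent to Lebesgue measure on $\Delta_{k+1}$.*

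Equation 2 is the formula for a Poisson process of intensity $\rho$ conditioned to have sum one (Perman, Pitman and Yor, 1992; Pitman, 2003). There $g$ is proportional to the density of the unconditioned sum. The Dirichlet weights have $\rho(x)=\nu/x$ and $g(z)=z^{\nu-1}$.

The next lemma shows that regularity covers the usual infinite stick-breaking constructions. Regularity is also preserved by mixing.

**Lemma 8** *Suppose the weights are $w_n=v_n\prod_{j<n}(1-v_j)$, where the $v_n$ are independent and have almost everywhere positive densities on $(0,1)$. Then $W$ is regular at every $p$.*

PROOF: Fix distinct indices $i_1,\ldots,i_k$ and condition on all the colors. Almost surely there is $n\ge\max_l i_l$ such that the other indices up to $n$ include both colors. Condition also on $(v_j)_{j>n}$. Then $(w_1,\ldots,w_n)$ has a positive density on $\Delta_n$, and the red mass beyond $n$ is a fixed fraction of $1-w_1-\cdots-w_n$.

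Hence $(w_{i_1},\ldots,w_{i_k},r)$ is an affine function of $(w_1,\ldots,w_n)$. Since both colors are available, it maps $\Delta_n$ onto $\Delta_{k+1}$. Its law is therefore equivalent to Lebesgue measure on $\Delta_{k+1}$. Now average over the conditioning and sum over the indices. □

### 3.2. Gibbs-Type Weights

For $t>0$, let $W^{0,t}$ be the Dirichlet weights with precision $t$. For $0<\alpha<1$, consider a Poisson process with intensity

$$\Pi(dy)=\frac{\alpha\,y^{-1-\alpha}}{\Gamma(1-\alpha)}\,dy .$$

Its sum has Laplace transform $e^{-\omega^\alpha}$ and a bounded, continuous density $f$ that is positive on $(0,\infty)$. Put $f_h(z)=h^{-1/\alpha}f(h^{-1/\alpha}z)$. Let $W^{\alpha,t}$ consist of the points conditioned to have sum $t$ and then divided by $t$. This sequence satisfies (2) with $\rho(x)dx=t^{-\alpha}\Pi(dx)$ and $g(z)=f(tz)/f(t)$.

*Gibbs-type weights of index $\alpha\in[0,1)$* are the mixtures $W^{\alpha,T}$, where $T$ has some law $\gamma$ on $(0,\infty)$ (Gnedin and Pitman, 2006). For $\alpha>0$, the choice $\gamma(dt)\propto t^{-\nu}f(t)dt$ gives the Pitman–Yor process. The choice $\gamma(dt)\propto e^{-bt}f(t)dt$ gives the normalized generalized gamma process.

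We use the following standard property of gamma and stable bridges. It comes from Poisson coloring and scaling; see Ferguson (1973) and Pitman (2003).

**(P)** Color $W^{\alpha,t}$ with $k\geq2$ colors of probabilities $h_1,\ldots,h_k>0$, and let $s_1,\ldots,s_k$ be their masses. If $\alpha=0$, then $s$ is Dirichlet$(th_1,\ldots,th_k)$. If $\alpha>0$, then $(ts_1,\ldots,ts_{k-1})$ has density $\prod_{j=1}^k f_{h_j}(ts_j)/f(t)$. Given $s$, the color classes, each rescaled to mass one, are independent. The $j$th is distributed as $W^{\alpha,\tau_j}$, where

$$\tau_j=th_j\quad(\alpha=0),\qquad \tau_j=ts_jh_j^{-1/\alpha}\quad(\alpha>0).$$

In particular, each $W^{\alpha,t}$ splits at every $p$.

## 4. Hyper Markov Stick-Breaking Priors

Throughout this section $\theta\sim\mathcal L(W,H)$. For a given $S$, we fix a measurable enumeration $c_1,c_2,\ldots$ of the atoms of $\theta_S$ that depends on $\theta_S$ alone. Almost surely, any $c_n$ that is not an atom of $H_S$ equals $Z_{iS}$ for exactly one $i$.

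### 4.1. Necessary Conditions

**Theorem 9** MARKOV REALIZATIONS. *Let $W$ be nontrivial. Then $\theta$ is almost surely Markov if and only if $H$ has connected disagreement. The "if" part holds for every $W$.*

PROOF: Assume connected disagreement and fix a separation. If $c_n$ is not an atom of $H_S$, then $\theta(\cdot\mid X_S=c_n)$ is a point mass. If it is an atom, Lemma 3 shows that $X_A$ or $X_B$ is constant under $H^{c_n}$, and hence almost surely under $\theta(\cdot\mid X_S=c_n)$. In both cases the conditional distribution is a product.

Now suppose $K\ne K'$ are active at $c$, and take $\xi,\eta$ as in the proof of Lemma 3. Define

$$k(z,z')=1_{\{z_S=z'_S=c\}}\,(\xi(z)-\xi(z'))(\eta(z)-\eta(z')),\qquad Q=\sum_{i,j}w_iw_jk(Z_i,Z_j).$$

Then $Q$ is $2\theta_S(\{c\})^2$ times the covariance of $\xi$ and $\eta$ under $\theta(\cdot\mid X_S=c)$. If $\theta$ is almost surely Markov, then $Q=0$ almost surely.

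By nontriviality and Fubini's theorem, we can fix $i\ne j$, the weights, and all the other $Z_l$, so that $w_iw_j>0$ and $Q=0$ for almost every $(Z_i,Z_j)$. The dependence on each of $Z_i,Z_j$ is only through the finite-valued type $(1_{\{z_S=c\}},\xi(z),\eta(z))$. The proof of Lemma 3 gives types $\sigma,\tau$ of positive probability with $k(\sigma,\tau)=\pm1$. But then

$$0=Q(\sigma,\tau)+Q(\tau,\sigma)-Q(\sigma,\sigma)-Q(\tau,\tau)=4w_iw_jk(\sigma,\tau),$$

a contradiction. □

**Theorem 10** NECESSITY. *If $W$ is nontrivial and $\mathcal L(W,H)$ is hyper Markov, then $H$ is admissible.*

PROOF: Theorem 9 gives connected disagreement. Fix a separation, and let $E$ be the Borel set of $c$ for which $X_A$ and $X_B$ are dependent under a fixed version of $H(\cdot\mid X_S=c)$. By Lemma 3, $E$ contains no atom of $H_S$.

If $c_n$ is not an atom of $H_S$, let $Y_n$ be the unique $Z_i$ with $Z_{iS}=c_n$. Given $W$ and all the $Z_{iS}$, the law of $Y_n$ is $H(\cdot\mid X_S=c_n)$. The same is therefore true given $\theta_S$. The $A$ coordinates of $Y_n$ can be read from $\theta_{AS}$, and its $B$ coordinates from $\theta_{BS}$. So (1) forces $c_n\notin E$ almost surely. Hence $H_S(E)=\mathbb E\,\theta_S(E)=0$, and $H$ is Markov. □

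### 4.2. The Hyper Dirichlet Process

The first lemma is Heinz's argument for a single separation, in shortened form.

**Lemma 11** ONE ACTIVE SIDE. *Suppose $X_A\perp\!\!\!\perp X_B\mid X_S$ under $H$, and $X_A$ is constant under $H^c$ for every atom $c$ of $H_S$. Then (1) holds for every $W$.*

PROOF: Let $\mathcal F$ be generated by $W$ and the $BS$ coordinates of all the $Z_i$. Given $\mathcal F$, the $Z_{iA}$ are independent with laws $H_{A|S}(\cdot\mid Z_{iS})$. For each $n$, either $c_n$ is carried by a single index or $H_{A|S}(\cdot\mid c_n)$ is a point mass. Therefore

$$\theta_{AS}=\sum_n\theta_S(\{c_n\})\,\delta_{(Y_n,c_n)},$$

where, given $\mathcal F$, the $Y_n$ are independent with laws $H_{A|S}(\cdot\mid c_n)$. The conditional law of $\theta_{AS}$ given $\mathcal F$ thus depends only on $\theta_S$. Since $\theta_{BS}$ is $\mathcal F$-measurable, (1) follows. □

Splitting lets us apply this lemma with a different side on different parts of the space.

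**Lemma 12** TWO ACTIVE SIDES. *If $H$ is admissible and $W$ splits at every $p$, then $\mathcal L(W,H)$ is hyper Markov.*

PROOF: By Theorem 9, only (1) needs proof. Let $R$ be the set of atoms of $H_S$ at which $X_A$ is not constant. By Lemma 3, $X_B$ is constant at each of them. If $p=H_S(R)$ is $0$ or $1$, apply Lemma 11, exchanging $A$ and $B$ in the latter case.

Otherwise, color $i$ red when $Z_{iS}\in R$. Let $\theta'$ and $\theta''$ be the restrictions of $\theta$ to $\{x_S\in R\}$ and to its complement. They are obtained by attaching independent draws from $H(\cdot\mid X_S\in R)$ to $W^r$ and from $H(\cdot\mid X_S\notin R)$ to $W^b$. By splitting, $\theta'\perp\!\!\!\perp\theta''\mid M$.

Given $M$, each of $\theta',\theta''$ is zero or a multiple of a stick-breaking measure. Lemma 11 applies to $\theta''$, and it applies to $\theta'$ with $A$ and $B$ exchanged. Because the two measures are conditionally independent, the two conclusions combine to give

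$$(\theta'_{AS},\theta''_{AS})\perp\!\!\!\perp(\theta'_{BS},\theta''_{BS})\mid(\theta'_S,\theta''_S,M).$$

The conditioning variables generate the same $\sigma$-field as $\theta_S$, since $M=\theta_S(R)$. This proves (1). □

**Theorem 13** HYPER DIRICHLET PROCESS. *On any finite graph and for any $\nu>0$, the Dirichlet process $DP(\nu H)$ is hyper Markov if and only if $H$ is Markov and has connected disagreement. The same criterion holds for $\mathcal L(W^{\alpha,t},H)$, for every $0<\alpha<1$ and $t>0$.*

PROOF: These weights are nontrivial, and by (P) they split at every $p$. Apply Theorem 10 and Lemma 12. □

In particular, $DP(\nu H^{[p]})$ is hyper Markov although neither refinement holds. The next theorem shows what refinement does characterize.

**Theorem 14** BASE MEASURES THAT WORK FOR ALL WEIGHTS. *$\mathcal L(W,H)$ is hyper Markov for every $W$ if and only if $H$ is admissible and has no switching set.*

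PROOF: If $S$ is not switching, at most one component of $\mathcal G_{V\setminus S}$ is ever active, and it lies within $A$ or within $B$. Theorem 9 and Lemma 11 then give sufficiency.

Admissibility is necessary by Theorem 10. Suppose $K\ne K'$ are active at atoms $c,c'$ of $H_S$, and take $A=K$ and $B=V\setminus(S\cup K)$. Let $W$ be $(\frac12,\frac12)$ or $(\frac14,\frac14,\frac14,\frac14)$ with equal probability. Condition on $\theta_S=\frac12(\delta_c+\delta_{c'})$. The second value of $W$ then has some probability $\pi\in(0,1)$.

Consider the events that $\theta_{A|S}(\cdot\mid c)$ is not a point mass and that $\theta_{B|S}(\cdot\mid c')$ is not a point mass. Both are impossible under the first value of $W$. Under the second they are independent, with positive probabilities $a$ and $a'$. Their intersection has probability $\pi aa'\ne(\pi a)(\pi a')$, so (1) fails. □

### 4.3. Gibbs-Type Priors

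Theorem 13 covers Gibbs-type weights with constant $T$. When $T$ is random, it is a hidden variable common to both sides of a separator, and the issue is whether $\theta_S$ reveals it.

**Theorem 15** HYPER MARKOV GIBBS-TYPE PRIORS. *Let $0\le\alpha<1$, and let $T$ have any law $\gamma$ on $(0,\infty)$ other than a point mass. Then $\mathcal L(W^{\alpha,T},H)$ is hyper Markov if and only if $H$ is admissible and no switching set $S$ has $H_S$ concentrated on a finite set.*

PROOF: *Sufficiency.* By Theorem 9, only (1) needs proof, and Lemma 11 covers sets that are not switching. If $S$ is switching, there are disjoint Borel sets $E_0,E_1,\ldots$ with $h_j=H_S(E_j)>0$. Put $s_j=\theta_S(E_j)$. Theorem 13 gives (1) conditionally on $T$, so it is enough to recover $T$ from $(s_j)$. Condition on $T=t$.

If $\alpha=0$, write $s_j=G_j/G$, where the $G_j$ are independent Gamma$(th_j)$ variables and $G$ is the total mass of the underlying gamma process. By the beta–gamma identity we may take

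$$-h_j\log G_j=\epsilon_j/t-h_j\log G'_j,$$

with $\epsilon_j$ iid standard exponential and $G'_j\sim\text{Gamma}(1+th_j)$. Here $\sup_j\mathbb E|\log G'_j|<\infty$ and $\sum_j h_j\le1$. It follows that

$$-\frac1n\sum_{j=1}^nh_j\log s_j\longrightarrow\frac1t\quad\text{a.s.}$$

If $\alpha>0$, put $Y_j=ts_jh_j^{-1/\alpha}$ and $h=1-h_1-\cdots-h_n\ge h_0$. By (P), the law of $(Y_1,\ldots,Y_n)$ has a density with respect to $n$ independent draws from $f$, and this density is at most

$$\frac{\sup f_h}{f(t)}\le \frac{h_0^{-1/\alpha}\sup f}{f(t)}.$$

The bound does not depend on $n$. So the law of $(Y_j)_{j\geq1}$ is absolutely continuous with respect to the iid law, and the strong law of large numbers gives

$$\frac1n\sum_{j=1}^n\log(s_jh_j^{-1/\alpha})\longrightarrow\int f(y)\log y\,dy-\log t\quad\text{a.s.}$$

In both cases $T$ is almost surely a function of $\theta_S$.

*Necessity.* Theorem 10 gives admissibility. Suppose $S$ is switching and $H_S$ is concentrated on $k$ atoms, of masses $h_1,\ldots,h_k$. Number them, and choose the separation, so that $X_A$ is not constant at the first and $X_B$ is not constant at the second. Color each index by the value of $Z_{iS}$. Then $\theta_S$ is the vector $s$ of (P).

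Choose an event in $X_A$ with $H$-probability $\pi_1\in(0,1)$ given the first atom, and let $R_1$ be its $\theta$-probability given that atom. Define $\pi_2$ and $R_2$ in the same way from $X_B$ and the second atom. Thus $R_1$ is a function of $\theta_{AS}$ and $R_2$ is a function of $\theta_{BS}$.

Let $\chi_\alpha(t)=\mathbb E\sum_i(w_i^{\alpha,t})^2$. By (P), $R_1$ and $R_2$ are independent given $(T,s)$, and

$$\mathbb E[R_j(1-R_j)\mid T,s]=\pi_j(1-\pi_j)\,(1-\chi_\alpha(\tau_j)),\qquad j=1,2. \tag{3}$$

For fixed $s$, each $\tau_j$ is a positive multiple of $T$. The function $\chi_\alpha$ is strictly monotone: $\chi_0(t)=1/(1+t)$, and Lemma 17 covers $\alpha>0$. The two quantities in (3) are therefore strictly monotone in $T$, in the same direction.

The density of $s$ given $T=t$ is positive for every $t$. So the law of $T$ given $s$ is equivalent to $\gamma$ and is not a point mass. Consequently

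$$\operatorname{Cov}\big(R_1(1-R_1),\,R_2(1-R_2)\mid\theta_S\big)>0\quad\text{a.s.},$$

which contradicts (1). □

### 4.4. Weights That Work for All Admissible Base Measures

We now ask which weights share the criterion of Theorem 13. For regular weights, a single base measure on three vertices decides the question for every graph.

**Theorem 16** CHARACTERIZATION OF THE WEIGHTS. *Let $W$ be regular at some $p\in(0,1)$. The following are equivalent:*

*(i) $\mathcal L(W,H)$ is hyper Markov for every finite graph and every admissible $H$.*

*(ii) $\mathcal L(W,H^{[p]})$ is hyper Markov on the path $1-2-3$.*

*(iii) $W$ has product form.*

*If regularity is not assumed, then (i) holds if and only if $W$ splits at every $p$, and (iii) implies both (i) and regularity at every $p$.*

PROOF: Under $H^{[p]}$, color $i$ red when the second coordinate of $Z_i$ is $0$. Then $\theta_{\{2\}}$ is equivalent to $M$. The uniform coordinates are almost surely distinct, so $W^r$ is a function of $\theta_{\{1,2\}}$ and $W^b$ is a function of $\theta_{\{2,3\}}$. Hence (ii) implies splitting at $p$. Together with Lemma 12, this proves that (i) is equivalent to splitting at every $p$. Clearly (i) implies (ii).

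*Step 1: splitting in terms of densities.* Sum over $i$-tuples $x$ of red weights and $j$-tuples $y$ of blue weights, all positive and with distinct indices. Since the colors are independent, for $F\ge0$ we have

$$\mathbb E\sum F(x,y,M)=p^iq^j\int F(x,y,r+|x|)\,\Lambda_{i+j}(dx,dy,dr). \tag{4}$$

Suppose $W$ is regular at $p$, and let $\lambda_k(x;r)$ be the density of $\Lambda_k$. It is finite almost everywhere, because $x_1\cdots x_k\Lambda_k$ is a finite measure. By (4), the pairs $(x,y)$ have mean density

$$p^iq^j\lambda_{i+j}(x,y;m-|x|)/\lambda_0(m)$$

given $M=m$. Splitting at $p$ makes this the product of the corresponding densities for $x$ and for $y$. That is,

$$\lambda_{i+j}(x,y;r)\,\lambda_0(r+|x|)=\lambda_i(x;r)\,\lambda_j(y;r+|x|)\quad\text{a.e. on }\Delta_{i+j+1}. \tag{5}$$

Conversely, (5) for all $i,j\ge1$ implies splitting at $p$. Indeed, it factorizes the conditional expectation given $M$ of any product of a red sum $\sum x_1^{n_1}\cdots x_i^{n_i}$ and a blue sum of the same kind, with all exponents at least one. Together with the constants, these bounded sums span an algebra that separates ranked sequences. The monotone class theorem completes the argument.

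*Step 2: (ii) implies (iii).* Put $u(r,x)=\lambda_1(x;r)/\lambda_0(r)$. Equation 5 with $i=1$ gives, by induction,

$$\lambda_k(x;r)=\lambda_0(r)\prod_{l=1}^ku(r+x_1+\cdots+x_{l-1},\,x_l).$$

Since $\lambda_2$ is symmetric in its first two arguments,

$$u(r,x)\,u(r+x,y)=u(r,y)\,u(r+y,x)\quad\text{a.e. on }\Delta_3.$$

Lemma 19, applied to $\log u$, gives $u(r,x)=\rho(x)e^{\psi(r+x)-\psi(r)}$ with $\rho>0$. The product telescopes. With $g_1=\lambda_0e^{-\psi}$ and $g_2(s)=e^{\psi(1-s)}$, we obtain

$$\lambda_k(x;r)=\rho(x_1)\cdots\rho(x_k)\,g_1(r)\,g_2(1-|x|-r),\qquad k\ge0. \tag{6}$$

Integrating out $r$ gives (2) with $g=g_1*g_2$. This function is positive, and it is finite almost everywhere because $\int x\,\mu_1(dx)=1$.

*Step 3: (iii) implies (i) and regularity.* Let $p$ be arbitrary. We will derive (6) with almost everywhere positive $g_1,g_2$. This gives regularity and (5), and hence splitting at $p$.

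No $\mu_k$ charges $\{|x|=1\}$. So there are almost surely infinitely many positive weights, and infinitely many of each color. Put $\kappa(x)=x\rho(x)$. The weights other than $x$ sum to $1-x$, so $(1-x)\mu_1(dx)=\int_y y\,\mu_2(dx,dy)$. This reads

$$zg(z)=(\kappa*g)(z)\quad\text{a.e. on }(0,1). \tag{7}$$

Fix $a<1$ and a set $E\subset(a,1)$ of positive measure on which $\kappa*g$ is bounded. Then

$$\infty>\int_E\kappa*g\ \ge\ \int_0^a\kappa(x)\Big[\int_E\min\{g(z-x),1\}\,dz\Big]dx .$$

The bracket is continuous and positive on $[0,a]$. So $\kappa$ is integrable on $(0,a)$, and by symmetry so is $g$.

Next, expand the $n$th power of the residual red mass $r$ over the set partitions $\mathcal P$ of $\{1,\ldots,n\}$:

$$\int_r r^n\,\Lambda_k(dx,dr)=\sum_{\mathcal P}p^{\#\mathcal P}\int_y\prod_{b\in\mathcal P}y_b^{\#b}\;\mu_{k+\#\mathcal P}(dx,dy).$$

By (2), the right side is $\mu_k(dx)$ times a function of $1-|x|$ that does not depend on $k$. Moments determine a law on $[0,1]$. Hence there is one probability kernel $J$ such that

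$$\Lambda_k(dx,dr)=\mu_k(dx)\,J(1-|x|,dr),\qquad k\ge1. \tag{8}$$

Let $\Xi(dr,ds)$ be the image of $g(z)\,dz\,J(z,dr)$ under the substitution $s=z-r$. It is concentrated on $\Delta_2$ and finite on each set $\{r+s<a\}$ with $a<1$. Since $r$ is the sum of the remaining red weights, every $\Phi\ge0$ satisfies

$$\int r\,\Phi(x,r)\,\Lambda_1(dx,dr)=p\int y\,\Phi(x,r+y)\,\Lambda_2(dx,dy,dr).$$

Take $\Phi(x,r)=F(r,1-x-r)/\rho(x)$ and use (8). On the triangle $r+s<1$ this gives the first of the equations

$$r\,\Xi=p\kappa*_1\Xi,\qquad s\,\Xi=q\kappa*_2\Xi,$$

where $*_l$ denotes convolution in the $l$th coordinate. The second follows by exchanging the colors.

Consider a rectangle $[0,a)\times[0,b)$ with $a+b<1$. By Lemma 18, for each Borel set $E\subset[0,b)$, the measure $\Xi(\cdot\times E)$ is a multiple of $U_{p\kappa}$ on $[0,a)$. The multiplier is a measure in $E$ that solves the second equation. So $\Xi=C\,U_{p\kappa}\otimes U_{q\kappa}$ on the rectangle. Any two such rectangles share a neighborhood of the origin, so one constant $C>0$ serves for the whole triangle.

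Since $\Xi$ does not charge the axes, neither factor has an atom at $0$. The equation in Lemma 18 then shows that the factors have densities $g_1,g_2$, with $rg_1=p\kappa*g_1$ and $sg_2=q\kappa*g_2$. These are positive almost everywhere, because $\kappa>0$ and both factors charge every neighborhood of $0$. Absorbing $C$ into $g_2$ turns (8) into (6) for $k\ge1$.

Finally, (4) with $i=1$ and $j=0$ gives

$$m\,\Lambda_0(dm)=p\,(\kappa*g_1)(m)\,g_2(1-m)\,dm=m\,g_1(m)\,g_2(1-m)\,dm.$$

Since $M>0$ almost surely, this is (6) for $k=0$. □

The Poisson interpretation of (2) involves no extra assumption. By (7) and Lemma 18, on each $(0,a)$ with $a<1$, the function $g$ is necessarily proportional to the density of the sum of a Poisson process with intensity $\rho1_{(0,a)}$.

## 5. Applications

The conditions on active components need only be checked at minimal separators. Suppose $u$ and $v$ lie in different components of $\mathcal G_{V\setminus S}$, and $X_u$ and $X_v$ are nonconstant at atoms $c$ and $c'$, possibly equal. Let $S'\subseteq S$ be minimal among the sets separating $u$ from $v$. Then $X_u$ and $X_v$ remain nonconstant at the restrictions of $c$ and $c'$ to $S'$. Moreover, $H_{S'}$ is finitely supported whenever $H_S$ is. For a decomposable graph, it is therefore enough to inspect the separators of a perfect ordering.

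If the graph is connected and every $H_v$ is atomless, two draws disagree everywhere and no set is switching. Every nontrivial stick-breaking prior is then hyper Markov exactly when $H$ is Markov. At the other extreme, let $H$ be a strictly positive contingency table with at least two levels per variable. Two draws can disagree on any pair of vertices. So on an incomplete graph, no nontrivial stick-breaking prior with this base measure is even concentrated on Markov distributions.

The weights matter when a discrete variable decides which part of the model varies, as in Example 1. There the Dirichlet process is hyper Markov. By Theorem 15, a Pitman–Yor process with any positive discount is not, and neither is a normalized generalized gamma process. Placing a nondegenerate prior on the Dirichlet precision, as in Escobar and West (1995), also destroys the property. All three become hyper Markov if $X_2$ is given infinitely many values of positive probability, each activating one side.

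Regularity cannot be dropped from Theorem 16. For the constant sequences $(1/n,\ldots,1/n)$ and $(2\cdot3^{-i})_{i\ge1}$, the mass $M$ determines $W^r$ and $W^b$. These weights split at every $p$ but do not have product form. We do not have an explicit list of all irregular weights that split. Nor do we have an explicit criterion for an individual pair $(W,H)$ when $H$ has a switching set and $W$ lies outside the classes covered by Lemma 12 and Theorem 15.

## Appendix A: Three Analytic Lemmas

The first lemma is equivalent to a multiplicative log-concavity property of a Wright function, a subject treated in general by Ferreira and Simon (2024). We give a direct proof.

**Lemma 17** *For $0<\alpha<1$, the function $\chi_\alpha$ is strictly increasing.*

PROOF: Let $N(t)=\int_0^tvf(v)\,dv$ for $t>0$, and $N(t)=0$ otherwise. Its Laplace transform is $\hat N(\omega)=\alpha\omega^{\alpha-2}e^{-\omega^\alpha}$. Put $e(t)=tN'(t)/N(t)$. The transform of $y^2\Pi(dy)$ is $\alpha(1-\alpha)\omega^{\alpha-2}$, so (2) gives

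$$\chi_\alpha(t)=\frac{\int_0^ty^2f(t-y)\,\Pi(dy)}{t^2f(t)}=\frac{(1-\alpha)N(t)}{t^2f(t)}=\frac{1-\alpha}{e(t)}.$$

We have $-\omega\hat N'=(2-\alpha)\hat N+\alpha\omega^\alpha\hat N$. Also, $\omega^\alpha\hat N$ is the transform of the continuous function $\int(N(t)-N(t-y))\,\Pi(dy)$. Inverting and rescaling $y$, we find

$$e(t)=1-\alpha+\alpha t^{-\alpha}I(t),\qquad I(t)=\int_0^\infty\Big(1-\frac{N(t(1-y))}{N(t)}\Big)\Pi(dy). \tag{9}$$

Since $N$ is nondecreasing, $I(t)\ge\Pi([1,\infty))>0$. In particular, $e(t)\to\infty$ as $t\downarrow0$.

Fix $c>1$ and $t_1>0$, and put

$$D(t)=\log\frac{N(ct)}{N(t)}=\int_t^{ct}e(v)\,\frac{dv}{v}.$$

Then $D(t)\to\infty$ as $t\downarrow 0$, so $D$ attains its minimum over $(0,t_1]$ at some $t_0$. For $0<v\le1$, the inequality $D(t_0v)\ge D(t_0)$ says that

$$\frac{N(ct_0v)}{N(ct_0)}\ge \frac{N(t_0v)}{N(t_0)}.$$

Hence $I(ct_0)\le I(t_0)$, and (9) gives $e(ct_0)<e(t_0)$. This means $D'(t_0)<0$, which forces $t_0=t_1$. Thus $e(ct_1)<e(t_1)$ for all $c>1$ and $t_1>0$. □

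The second lemma is a local form of the classical convolution equation for infinitely divisible laws on the half-line (Steutel and van Harn, 2004).

**Lemma 18** *Let $\kappa\ge0$ be integrable on $(0,a)$ for every $a<1$. There is a locally finite measure $U_\kappa$ on $[0,1)$ that charges every neighborhood of $0$ and has the following property. For each $a<1$, the finite nonnegative measures on $[0,a)$ that solve $r\,U(dr)=(\kappa*U)(dr)$ there are exactly the multiples of $U_\kappa$ restricted to $[0,a)$.*

PROOF: Let $\kappa_a=\kappa1_{(0,a)}$, and let $P_a$ be the law of the sum of a Poisson process with intensity $\kappa_a(x)/x$. It charges every neighborhood of $0$. Its Laplace transform satisfies $-\hat P_a'=\hat\kappa_a\hat P_a$, so $P_a$ solves the equation.

Given a solution $U$ on $[0,a)$, define

$$\mathcal KU=1_{[a,\infty)}\,r^{-1}(\kappa_a*U),\qquad \tilde U=\sum_{n\ge0}\mathcal K^nU.$$

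Each application of $\mathcal K$ multiplies the Laplace transform by at most $\hat\kappa_a(\omega)/a$, which is less than one for large $\omega$. So $\tilde U$ has a finite transform for large $\omega$. It equals $U$ on $[0,a)$ and satisfies $r\tilde U=\kappa_a*\tilde U$ on all of $[0,\infty)$. Its transform therefore solves the same first-order differential equation as $\hat P_a$, and $\tilde U$ is a multiple of $P_a$.

In particular, the $P_a$ are proportional on their common intervals. After normalization they fit together to define $U_\kappa$. □

The last lemma is a local, almost everywhere version of the fact that symmetric cocycles on the line are coboundaries. See Jessen, Karpf and Thorup (1968) for the algebraic statement.

**Lemma 19** *Let $\ell:\Delta_2\to\mathbb R$ be measurable, and suppose that*

$$\ell(r+y,x)-\ell(r,x)=\ell(r+x,y)-\ell(r,y)\quad\text{a.e. on }\Delta_3. \tag{10}$$

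*Then $\ell(r,x)=\phi(x)+\psi(r+x)-\psi(r)$ almost everywhere, for some measurable $\phi,\psi:(0,1)\to\mathbb R$.*

PROOF: Subtracting a measurable function of $x$ affects neither the hypothesis nor the conclusion. So we may assume that $0$ is a median of $\ell(\cdot,x)$ on $(0,1-x)$ for every $x$.

*A tightness bound.* For an integer $m$, let $\delta(m)$ be the area of $\{|\ell|>m/2\}$, so that $\delta(m)\to0$. By (10), for almost every $x$, the pairs $(r,r')\in(0,1-x)^2$ with $|\ell(r',x)-\ell(r,x)|>m$ have area at most $4\delta(m)$. If $|\ell(r,x)|>m$, the median condition shows that at least half of the values $r'$ form such a pair with $r$. Hence

$$\operatorname{Leb}\{r<1-x:|\ell(r,x)|>m\}\le\frac{8\delta(m)}{1-x}. \tag{11}$$

*A locally bounded cocycle.* Put $D(r;x,y)=\ell(r,x)+\ell(r+x,y)-\ell(r,x+y)$. Three uses of (10) show that, almost everywhere on $\Delta_4$, the difference $D(r+z;x,y)-D(r;x,y)$ equals

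$$[\ell(r+x,z)-\ell(r,z)]+[\ell(r+x+y,z)-\ell(r+x,z)]-[\ell(r+x+y,z)-\ell(r,z)]=0.$$

So $D(r;x,y)=d(x,y)$ almost everywhere, for some measurable $d$.

Given $a<1$, choose $m$ with $24\delta(m)<(1-a)^2$. For almost every $(x,y)$ with $x+y<a$, (11) leaves a set of $r$ of positive measure on which all three terms of $D$ are at most $m$ in absolute value. Thus $|d|\le3m$ almost everywhere on $\{x+y<a\}$. Expanding the definition of $D$ also gives

$$d(x,y)+d(x+y,z)=d(y,z)+d(x,y+z)\quad\text{a.e. on }\Delta_3. \tag{12}$$

*Solving the cocycle equation.* Since $d$ is locally integrable, we may differentiate (12) in the sense of distributions. The operator $\partial_x\partial_z(\partial_y-\partial_x)$ annihilates the first three terms. The fourth gives $\partial_1\partial_2(\partial_2-\partial_1)d=0$ on $\Delta_2$.

On a convex domain, a distribution annihilated by a directional derivative depends only on the transverse coordinate. Applying this three times, we get

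$$d(x,y)=F(x+y)+F_1(x)+F_2(y)$$

for distributions $F,F_1,F_2$ on $(0,1)$. Substitution in (12) yields

$$(F+F_1)(x+y)+(F_2-F_1)(y)=(F+F_2)(y+z).$$

Differentiating in $x$ and in $z$ shows that $F+F_1$ and $F+F_2$ are constants. Therefore $d(x,y)=\phi(x)+\phi(y)-\phi(x+y)$ for a distribution $\phi$.

Integrate this identity in $y$ against a test function of integral one supported in $(0,\epsilon)$. On $(0,1-\epsilon)$, this expresses $\phi$ as a locally bounded function plus a smooth function. So $\phi$ is a function.

*Conclusion.* The function $L(a,b)=\ell(a,b-a)-\phi(b-a)$ satisfies $L(a,b)+L(b,c)=L(a,c)$ for almost all $0<a<b<c<1$. By Fubini's theorem, choose $a_n\downarrow0$ such that

$$L(b,c)=L(a_n,c)-L(a_n,b)\quad\text{for almost all }a_n<b<c<1.$$

The functions $L(a_n,\cdot)$ differ by constants almost everywhere on their common domains. After adjusting these constants, they define the required $\psi$ on $(0,1)$. □
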